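\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[skip=3pt]{parskip}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Peace without Inspections: Resource Allocation\\ When Secret Armaments Come to Light}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies groups which divide resources under the threat of war while their armaments are secret. As in Taylor (2024), true strength becomes known once the treaty is fixed, the treaty can be neither conditioned on it nor renegotiated, and any group may then fight. We show that this timing removes the usual impossibility of peace under private information about power. Without shocks to strength, a lottery over treaties guarantees peace in equilibrium, for any number of groups and any amount of secrecy. If war destroys a share $c$ of resources and unforeseeable shocks can reallocate war payoffs of at most $a$, then $n$ risk-neutral groups can keep the peace with probability $(c/(c+a))^{n-1}$. This is the best worst-case guarantee among protocols that are truthful whatever the groups believe. For two groups and an additive, symmetric, log-concave shock with $a\le c/2$, a coin toss between two treaties is optimal among all negotiation games, up to an explicit error that vanishes as beliefs about secret strength become diffuse relative to $c$. Its probability of war is that of the ultimatum game with public armaments and half the cost of war.
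\end{abstract}

\section{Introduction}

A government may be unsure of its opponent's strength for two reasons. Some things have not yet happened, such as the collapse of a militia. Others have happened and are being concealed, such as a delivery of weapons. Concealment is usually thought to be a fundamental obstacle to peace. A group that claims to be strong is offered more, so its claims cannot be believed, and when the possible claims are far enough apart no bargaining procedure avoids war \citep{fr11}.

\citet{taylor} studies the first kind of uncertainty. In her model a division of resources is fixed, a shock to armaments is then observed, and either side may go to war. She finds a critical level of uncertainty beyond which no division guarantees peace, and recommends monitoring. Yet several of her motivating examples, including rough terrain and covert foreign support, concern things that one side already knows. This leads to two questions. When can peace be guaranteed if armaments are secret at the negotiating table and nobody can inspect them? When it cannot be guaranteed, how much war is unavoidable?

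To answer them we keep Taylor's timing, let every group have private information about the balance of power, and allow any negotiation game. The game must end in war or in a plain division of all the resources. True strength then comes to light, and each group honours the treaty only if it prefers the treaty to fighting.

Our first result is that, without shocks, such secrecy never makes war necessary (Theorem~\ref{thm:raffle}). There is a protocol under which every group reports its armaments honestly and peace is certain. It works for any number of groups, any contest technology and any prior. The reason is that a bluff produces a treaty which shortchanges somebody, and that group will overturn the treaty when it learns the truth. The freedom to renege disciplines the reports.

We then add shocks that nobody can foresee. Let $c$ be the share of resources that war destroys, and let $a$ be the total war payoff that shocks can reallocate. With $n$ risk-neutral groups, peace can be kept with probability
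\[
\left(\frac{c}{c+a}\right)^{n-1}
\]
in every state, by a protocol in which honesty is optimal whatever the groups believe about one another or about the shock. The extent of secrecy does not enter this formula. No larger guarantee of this kind holds across all environments with the same $n$ and $a/c$ (Theorem~\ref{thm:robust}).

One can do better when the distribution of the shock is known. For two groups and an additive, symmetric, log-concave shock with $a\le c/2$, we construct a coin toss between two treaties whose probability of war equals that of Taylor's ultimatum game, with the same shock and public armaments, after $c$ is replaced by $c/2$. When power depends linearly on the two sides' secret arms, no Bayesian equilibrium of any game does better, up to an explicit error which is small when the prior is diffuse relative to $c$ (Theorem~\ref{thm:half}). In this sense, extensive secrecy has the same effect as halving the cost of war. The same factor appears in Taylor's own specification, with a logit contest and a uniform shock. As $c\to0$, the level of uncertainty up to which peace can be guaranteed for every prior is half of her critical value for evenly matched groups (Theorem~\ref{thm:logit}).

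Finally, we let secrets survive with some probability, in the model without shocks. We give a sufficient and a necessary condition for guaranteed peace in ex post equilibrium. They nearly coincide when the groups have equal and large scope to bluff (Theorem~\ref{thm:exposure}).

\emph{Literature Review:} \citet{fearon} identifies private information and the inability to commit as causes of war, and \citet{powell} develops the second. Mechanism design has made the first independent of the bargaining procedure: see \citet{bw} and \citet{fr09,fr11}. \citet{hms} find the mediation scheme that minimises war with two strength types on each side, when its recommendations are not enforced. \citet{cj} and \citet{ghm} study the inefficiency that arises when parties may walk away from a mechanism's proposal, and \citet{fmr} let a proposer retract an accepted offer. In these papers a party deciding whether to walk away knows only its own information and what the negotiation has revealed. We do not contradict their results. We show that the conclusion changes when strength comes to light before that decision, even though no treaty can refer to it.

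It is well understood that later information helps when contracts can depend on it \citep{rs,dfr}, or when the mechanism can collect a second round of reports and make further transfers \citep{mezzetti}. Neither is possible here. Our lotteries also have ancestors. The protocol of Theorem~\ref{thm:raffle} is the random dictatorship of \citet{myerson}, applied to reported strength. Randomly drawn terms subject to a veto appear in \citet{hr}, with private values. The use of a risk of war as discipline recalls \citet{schelling}. Our contribution is to show that such lotteries elicit secret strength under Taylor's timing, and to prove matching bounds on what other procedures can achieve.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:results} gives the results, and Section~\ref{sec:conc} concludes. All but the two shortest arguments are in the Appendix.

\section{Model}\label{sec:model}

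\subsection{Model Description}

\emph{Set Up:} There are $n\ge2$ groups and one unit of resources. A \emph{treaty} is a vector $x\in\R^n_+$ with $\sum_i x_i=1$. Group $i$ privately knows its type $\theta_i\in\Theta_i$, which describes its armaments. The sets $\Theta_i$ are arbitrary and types may be correlated. There is also a shock $\epsilon$, which nobody knows during the negotiation.

\emph{Timing:}
\begin{enumerate}
\item The groups play a negotiation game, which ends in a treaty or in war. It may involve many rounds, lotteries or a mediator, but it has no access to $\theta$ except through the groups' actions.
\item The types and the shock become known to all groups.
\item Each group accepts the treaty or fights. There is peace if all accept, and war otherwise.
\end{enumerate}

\emph{Destructiveness of War:} The winner of a war takes the $\alpha\in(0,1)$ units that survive it. We call $c=1-\alpha$ the \emph{peace dividend}.

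\emph{Contest Success Function:} Group $i$ wins with probability $p_i(\theta,\epsilon)$, where $\sum_i p_i=1$. These functions are unrestricted unless we say otherwise.

\emph{Utility from fighting:} Groups are risk neutral, except in Theorem~\ref{thm:raffle}, so war is worth $w_i=\alpha p_i$ to group $i$. It accepts exactly when $x_i\ge w_i$. Its \emph{gain} relative to war is therefore
\[
(x_i-w_i)\,\one\{x\ge w\},
\]
where vector inequalities hold coordinate by coordinate. If one of our rules selects a vector with a negative coordinate, the outcome is war. This agrees with the formula.

\begin{defn}
A \emph{protocol} asks for simultaneous reports of types and maps them to a lottery over treaties and war. It is \emph{truthful} if, at every $\theta$, an honest report maximises each group's expected payoff when the others report honestly. It is \emph{robust} if this remains true for every realisation of $\epsilon$.
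\end{defn}

Honesty in a truthful protocol is an ex post equilibrium, and hence a Bayesian equilibrium for every prior over types. A robust protocol also needs no agreement about the distribution of the shock. By the revelation principle, an equilibrium of any game with either property can be reproduced by a protocol with that property.

\subsection{Discussion}

Taylor's model is the case of two groups, public types, a logit contest and an ultimatum by the government. We retain her central friction, that the terms cannot be revised once strength is known. We also retain her assumption that a treaty allocates all of the resources, which our upper bounds use.

The groups are committed to the procedure that selects a treaty, but not to the treaty itself. In particular, we do not use equilibria in which groups fight only because they expect others to fight. A group that has been lied to fights only if war is strictly better for it than the treaty. Our positive results concern the honest equilibrium, and we do not claim that it is unique.

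\section{Results}\label{sec:results}

We begin with secrecy alone. We then add shocks, first of unknown and then of known distribution, and finally weaken step 2.

\subsection{Secrecy Alone Does Not Destroy Guaranteed Peace}

Suppose there is no shock. The \emph{raffle} gives every group its reported war payoff and awards everything left over to one group, chosen uniformly at random.

For this result, each group may have any continuous, strictly increasing utility for its own share. Let $w_i(\theta)\ge0$ be the share that makes group $i$ indifferent to war, and suppose that $\sum_i w_i(\theta)\le1$. We say that \emph{secrets concern relative power} if, whenever a change in one group's type changes $w$, it lowers at least one coordinate of $w$. This always holds in the model of Section~\ref{sec:model}. It continues to hold there under known concave utilities, because $w_i$ is then a strictly increasing function of $p_i$. It excludes a privately known cost of fighting that affects nobody else.

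\begin{thm}\label{thm:raffle}
Suppose there is no shock and secrets concern relative power. Then the raffle is truthful and guarantees peace.
\end{thm}

\begin{proof}
Let $w$ be the true vector of war values. Under honest reports every treaty drawn is accepted. Group $i$ receives $M_i=1-\sum_{j\ne i}w_j$ with probability $1/n$, and $w_i$ otherwise.

Suppose a lie by $i$ changes the reported vector. Then some group $j$ is assigned less than $w_j$, and it fights unless it wins the raffle. So peace has probability at most $1/n$. No accepted treaty gives $i$ more than $M_i$, and war is as good as $w_i$. The lie is therefore unprofitable.
\end{proof}

The contrast with an ultimatum can be large. With two risk-neutral groups, suppose the proposer's belief about its opponent's war payoff has a density bounded by $M$. Then any offer is peaceful with probability at most $cM$, which is close to zero when the dividend is small.

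\subsection{The Best Robust Guarantee}\label{sec:robust}

The raffle leaves $n-1$ groups indifferent to war, so a small shock can upset it. To handle shocks we first measure them.

\begin{defn}
\emph{Unforeseeable uncertainty} is $a=\sup_\theta\big(\alpha-\sum_i\inf_\epsilon w_i(\theta,\epsilon)\big)$.
\end{defn}

With two groups, $a$ is the largest range over which the shock can move a group's war payoff when types are held fixed.

\begin{thm}\label{thm:robust}
\leavevmode
\begin{enumerate}
\item In every environment there is a robust protocol under which the probability of peace is $\big(c/(c+a)\big)^{n-1}$ at every $(\theta,\epsilon)$.
\item For every $n\ge2$, $\lambda>0$ and $P>(1+\lambda)^{-(n-1)}$, there is an environment with $a/c=\lambda$ in which no robust protocol keeps the peace with probability at least $P$ at every $(\theta,\epsilon)$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of part 1]
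Choose $\ell(\theta)\in\R^n$ with $\sum_i\ell_i(\theta)=\alpha-a$ and $\ell(\theta)\le w(\theta,\epsilon)$ for all $\epsilon$. After reports $\hat\theta$, draw $x$ uniformly from
\[
S(\hat\theta)=\Big\{x:\ x\ge\ell(\hat\theta),\ \textstyle\sum_i x_i=1\Big\}.
\]
This is a translate of $(c+a)\Delta$, where $\Delta$ is the unit simplex. The set $B$ of treaties acceptable in the true state is a translate of $c\Delta$. Group $i$'s expected gain is
\[
\frac{1}{\operatorname{vol}((c+a)\Delta)}\int_{B\cap S(\hat\theta)}(x_i-w_i)\,dx .
\]
The integrand is non-negative and $B\subseteq S(\theta)$, so honest reports maximise this expression. The probability of peace is the ratio of the volumes of $B$ and $S(\theta)$.
\end{proof}

Under this \emph{uniform protocol}, a lie can remove acceptable treaties from the lottery but cannot make any of them more likely. Thus even a coalition cannot help any of its members by lying. Ties have probability zero, so the case $a=0$ also shows that guaranteed peace does not depend on how indifferent groups behave.

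In Taylor's logit model, a shock to arms with range $d$ gives $a\le\alpha\tanh(d/4)$. For $\alpha=0.9$ and $d=0.1$, the uniform protocol keeps the peace with probability above $0.81$. This holds for every distribution of the shock and however little each side knows about the other's army.

\subsection{Secrecy Acts Like Halving the Cost of War}\label{sec:half}

Now take two groups, a government $G$ and rebels $R$, and write a treaty as the rebels' share. Suppose that
\begin{equation}\label{eq:add}
w_R=q(\theta)+\epsilon\in[0,\alpha],\qquad w_G=\alpha-w_R,
\end{equation}
where $q$ is any function. The shock is independent of $\theta$. It has distribution function $F$ and an even, log-concave density $f$ with support $[-a/2,a/2]$, on which we take $f$ to be continuous. Define
\[
I(v)=f(F^{-1}(v)),\qquad V=\max\{v\in[0,1]:\ 2v\le cI(v)\},\qquad k=F^{-1}(V).
\]
The \emph{coin toss} gives the rebels $q(\hat\theta)+k$ or $q(\hat\theta)+c-k$, each with probability $1/2$.

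To state the upper bound we need to say when secrecy is extensive. For real types, let $\tau_i(\delta)$ be the total variation distance between the prior and its translate by $\delta$ in coordinate $i$. Put
\[
J=\limsup_{\delta\downarrow0}\frac{\tau_G(\delta)+\tau_R(\delta)}{\delta}.
\]
For independent types that are uniform on intervals of lengths $L_G$ and $L_R$, we have $J=1/L_G+1/L_R$. More generally, $J$ is finite for every smooth, compactly supported joint density, so correlation is allowed.

\begin{thm}\label{thm:half}
Suppose \eqref{eq:add} holds, with an even, log-concave shock and $a\le c/2$.
\begin{enumerate}
\item For any type spaces and any $q$, the coin toss is truthful and keeps the peace with probability $V$.
\item If types are real and $q(\theta)=\alpha/2+\theta_R-\theta_G$, then in every Bayesian equilibrium of every negotiation game the probability of peace is at most $V+cJ/2$.
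\item $V$ is the probability of peace when types are public, the government makes an ultimatum before the shock, and the peace dividend is $c/2$.
\end{enumerate}
\end{thm}

The factor of two has a simple source. A government making an ultimatum raises its demand until the marginal gain equals the marginal risk that the rebels fight. Under secrecy, the same calculation must stop each side from exaggerating. The government is deterred by treaties that the rebels are close to rejecting, and the rebels by treaties that the government is close to rejecting. No treaty can do both jobs, so each deterrent is present only half of the time. The main work in part 1 is to rule out large lies, since payoffs are not concave in reports.

For uniform shocks we can remove the restriction on $a$.

\begin{cor}\label{cor:unif}
Suppose \eqref{eq:add} holds with a uniform shock. A truthful protocol keeps the peace with probability
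\[
1\quad\text{if } a\le c/2,\qquad \frac{c}{2a}\quad\text{if } c/2<a<c,\qquad \frac ca\quad\text{if } a\ge c.
\]
If $q(\theta)=\alpha/2+\theta_R-\theta_G$, no Bayesian equilibrium of any game exceeds this by more than $cJ/2$.
\end{cor}

When $cJ$ is small, the best probability of peace is therefore not monotone in uncertainty. It falls to about one half as $a$ approaches $c$, and returns to one at $a=c$, where a single treaty deters both sides. This is one place where it matters that treaties allocate everything: destroying $c-a$ in advance would also restore certain peace.

\subsubsection*{Guaranteed Peace in the Logit Model}

In Taylor's specification the shock enters the contest success function:
\[
w_R=h(\theta_R-\theta_G+\epsilon),\qquad h(y)=\frac{\alpha e^y}{1+e^y},
\]
with $\epsilon$ independent of $\theta$ and uniform on $[-d/2,d/2]$. Let $\alpha>1/2$ and $z=\theta_R-\theta_G$. The treaties that survive every shock are those between
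\[
x_-(z)=h(z+d/2)\qquad\text{and}\qquad x_+(z)=h(z-d/2)+c,
\]
provided that $x_-(z)\le x_+(z)$. These endpoints are her $1-\beta_R^-$ and $1-\beta_G^+$. Since $h(z+d/2)-h(z-d/2)$ has maximum $\alpha\tanh(d/4)$, at $z=0$, such treaties exist for all $z$ exactly when $d\le d^*=4\operatorname{artanh}(c/\alpha)$.

\begin{thm}\label{thm:logit}
Consider the logit model with a uniform shock and secret arms.
\begin{enumerate}
\item If $d\le2c/\alpha$, a fair coin toss between $x_-$ and $x_+$, evaluated at the reported arms, is truthful and guarantees peace.
\item Let $d=\lambda d^*$ with $\lambda\in(1/2,1)$ fixed, and let $\theta_G,\theta_R$ be independent and uniform on $[0,\sqrt c]$. As $c\to0$, the probability of peace in any Bayesian equilibrium of any game is at most $1/(2\lambda)+o(1)$.
\end{enumerate}
\end{thm}

Because $(2c/\alpha)/d^*\to1/2$ as $c\to0$, the threshold in part 1 is asymptotically sharp.

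\subsection{When Secrets May Stay Hidden}\label{sec:exposure}

Return to $n$ groups and no shock. Suppose that step 2 occurs only with probability $\rho$, independently of everything else. Otherwise the groups must accept or fight with no new information. In an ex post equilibrium, no group can gain by changing its conduct at steps 1 and 3, even if it knows the others' types. Let
\[
D_i(\theta)=\sup_{\theta_i'}w_i(\theta_i',\theta_{-i})-w_i(\theta)
\]
be the largest bluff available to group $i$.

\begin{thm}\label{thm:exposure}
Suppose there is no shock and types are exposed with probability $\rho$.
\begin{enumerate}
\item Let $L\ge3c$ be an upper bound for all $D_i(\theta)$. If $1-\rho\le c/(nL+c)$, some protocol guarantees peace in an ex post equilibrium.
\item If an ex post equilibrium of any game guarantees peace at every $\theta$, then $(1-\rho)\sum_iD_i(\theta)\le c$ for every $\theta$.
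\end{enumerate}
\end{thm}

If there is a state in which every group can bluff by $L$, the critical value of $1-\rho$ lies between $c/(nL+c)$ and $c/(nL)$. At $\rho=0$, part 2 is the ex post form of the familiar requirement that the claims of the strongest types be jointly affordable. What must be affordable in general is the size of the bluffs multiplied by the chance that they are never discovered.

\subsection{Policy Implications}

Where strength will become evident in any case, inspections at the time of the negotiation can be replaced by a suitable procedure. Nor does the later evidence have to satisfy a court. It needs only to reach the group that was shortchanged.

Two cautions follow. First, enforcing a treaty can undermine the negotiation that produces it. If a guarantor prevented all fighting after the raffle, every group would claim to be as strong as possible. Second, reducing unforeseeable shocks can be valuable even when a peace-guaranteeing treaty exists for every profile of arms. In Theorem~\ref{thm:logit}, such treaties exist throughout $d^*/2<d<d^*$, but for small $c$ the groups cannot be induced to select them with certainty.

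\section{Conclusion}\label{sec:conc}

When armaments come to light after a treaty is fixed, secrecy about relative power is compatible with certain peace. War becomes unavoidable when secrecy is combined with shocks of sufficient importance, or when large bluffs are likely to go undiscovered. We have found the best robust guarantee for any number of groups. We have also found the optimal protocol under diffuse secrecy for two groups facing small symmetric log-concave shocks, or uniform shocks of any size, to their war payoffs. The Bayesian optimum for other shocks and for more than two groups remains open, as does the case in which costs of fighting are also private.

\newpage
\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:robust}}

For $\lambda>0$, let $\Pi_\lambda=\{z\in\R^n:\sum_iz_i=1+\lambda\}$ and $K_\lambda=\{\xi\in\R^n_+:\sum_i\xi_i=\lambda\}$. For a finite measure $\nu$ on $\Pi_\lambda$, define
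\[
G_i^\nu(\xi)=\int(z_i-\xi_i)\one\{z\ge\xi\}\,d\nu(z).
\]
Note that $\sum_iG_i^\nu(\xi)=\nu\{z\ge\xi\}$ for $\xi\in K_\lambda$. Densities on $\Pi_\lambda$ are taken with respect to Lebesgue measure in any $n-1$ coordinates. For $n=1$, $\Pi_\lambda$ is a point and a density is just a mass.

\begin{lemma}\label{lem:slice}
Let $n\ge1$ and let $\nu$ have a smooth, compactly supported density on $\Pi_\lambda$. If each $G_i^\nu$ equals a constant $\gamma_i$ on $K_\lambda$, then
\[
\nu\{z\ge0\}=(1+\lambda)^{n-1}\sum_i\gamma_i.
\]
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$, both sides are the total mass.

Let $n\ge2$ and $Q=\sum_i\gamma_i$. Write $\nu=\int\nu_s\,ds$, where $\nu_s$ is the slice at $z_n=s$, viewed as a measure on the first $n-1$ coordinates. Near $K_\lambda$, each $G_i^\nu$ is a smooth function of $\xi\in\R^n$, and for $i<n$,
\[
\frac{\partial G_i^\nu}{\partial\xi_i}=-\nu\{z\ge\xi\},\qquad
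\frac{\partial G_i^\nu}{\partial\xi_n}=-G_i^{\nu_{\xi_n}}(\xi_1,\dots,\xi_{n-1}).
\]
Since $G_i^\nu$ is constant on $K_\lambda$, these derivatives agree on its relative interior, and by continuity on all of it. The first equals $-Q$.

So for $0\le s<\lambda$, the slice $\nu_s$ satisfies the hypothesis with $n-1$ coordinates, parameter $\lambda-s$, and all constants equal to $Q$. Its mass on the non-negative orthant is therefore $(n-1)Q(1+\lambda-s)^{n-2}$. The remaining set $\{z\ge(0,\dots,0,\lambda)\}$ has mass $Q$. Hence
\[
\nu\{z\ge0\}=Q+\int_0^\lambda(n-1)Q(1+\lambda-s)^{n-2}\,ds=(1+\lambda)^{n-1}Q.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:robust}, part 2}

\begin{proof}
\emph{The environments.} Let $H=\{v\in\R^n:\sum_jv_j=0\}$ and $\Theta_i=\{v\in H:\|v\|_\infty\le1/(2n^2)\}$. A type can be read as a group's secret advantage over each of its rivals. Let the shock be $\xi\in K_\lambda$, and put
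\[
w(\theta,\xi)=\ell(\theta)+c\xi,\qquad \ell(\theta)=\frac{1-c-\lambda c}{n}\,(1,\dots,1)+\sum_i\theta_i.
\]
For $c(1+\lambda)\le1/2$ these payoffs are non-negative and sum to $\alpha$, and $a=\lambda c$. Suppose that along a sequence $c\to0$ there are robust protocols with probability of peace at least $P$ in every state. We show that $P\le(1+\lambda)^{-(n-1)}$.

\emph{Average gains are almost independent of the shock.} Let $X$ be the treaty drawn after honest reports, and let $Z=(X-\ell(\theta))/c\in\Pi_\lambda$. Let $\Gamma_i(\theta,\xi)\in[0,1]$ be group $i$'s expected gain divided by $c$.

Take $\xi,\xi'\in K_\lambda$, and obtain $\theta'$ from $\theta$ by adding $c(\xi-\xi')$ to $\theta_i$. Suppose $\theta_i'\in\Theta_i$. The states $(\theta,\xi)$ and $(\theta',\xi')$ have the same war payoffs, and group $i$ has the same lotteries available in both. Honesty is optimal in both, so
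\begin{equation}\label{eq:same}
\Gamma_i(\theta,\xi)=\Gamma_i(\theta',\xi').
\end{equation}

Now draw the types independently and uniformly. Let $\nu_c$ be the law of $Z$, restricted to the event that a treaty is drawn and $Z\ge0$. Then $\E\,\Gamma_i(\theta,\xi)=G_i^{\nu_c}(\xi)$. A translation of order $c$ changes the uniform distribution on $\Theta_i$ by $o(1)$ in total variation. By \eqref{eq:same}, the oscillation of $G_i^{\nu_c}$ on $K_\lambda$ tends to zero.

\emph{The limit.} The measures $\nu_c$ have mass at most one and a common compact support. Along a subsequence, they converge weakly to some $\nu$, and each $G_i^{\nu_c}$ converges uniformly on $K_\lambda$ to a constant $\gamma_i$. Since $\sum_iG_i^{\nu_c}$ is the average probability of peace, $\sum_i\gamma_i\ge P$. For almost every $\xi\in K_\lambda$, the measure $\nu$ charges none of the hyperplanes $z_j=\xi_j$. Thus $G_i^\nu=\gamma_i$ almost everywhere on $K_\lambda$.

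Fix $0<\kappa<\lambda/n$. Let $\zeta$ have a smooth density on $H$, with $\|\zeta\|_\infty\le\kappa$. Let $\tilde\nu$ be the convolution of $\nu$ with the law of $\zeta-(\kappa,\dots,\kappa)$. It has a smooth, compactly supported density on $\Pi_{\lambda-n\kappa}$. For every $\xi\in K_{\lambda-n\kappa}$,
\[
G_i^{\tilde\nu}(\xi)=\E\,G_i^\nu\big(\xi+(\kappa,\dots,\kappa)-\zeta\big)=\gamma_i,
\]
because the argument lies in $K_\lambda$ and has a density. Lemma~\ref{lem:slice} gives $1\ge(1+\lambda-n\kappa)^{n-1}P$. Letting $\kappa\to0$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:half}}

Write the support of the shock as $[-b,b]$. The function $I$ is continuous on $[0,1]$ and symmetric about $1/2$. It is concave, since $I'(F(t))=(\log f)'(t)$ is non-increasing; this standard fact appears in \citet{bobkov}. In particular, $I$ is non-increasing on $[1/2,1]$.

Both upper bounds come from the following lemma.

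\begin{lemma}\label{lem:brink}
Let $w_R=h(\theta_R-\theta_G+\epsilon)$, where $\epsilon$ is independent of $\theta$ and has an even, log-concave density on $[-b,b]$. Suppose that $h:\R\to\R$ has a continuous, positive and bounded derivative, that $h'\ge m$ at all attainable arguments, and that $h(z+b)-h(z-b)<c$ for all $z$. Then the probability of peace $P$ in any Bayesian equilibrium of any game satisfies
\[
2mP\le c\,I(P)+cJ.
\]
\end{lemma}

\begin{proof}
Let $z=\theta_R-\theta_G$. Let $U_i(x,z)\in[0,c]$ be group $i$'s gain from outcome $x$, averaged over the shock. Let $X(\theta)$ be the random outcome of the negotiation when the groups use the equilibrium strategies of types $\theta$. We extend these strategies arbitrarily to all real types.

The rebels can always use the strategy of type $\theta_R+\delta$. Their expected gain is then the expectation of $U_R(X(\theta),z-\delta)$ under the translated prior. The government can likewise use the strategy of $\theta_G+\delta$. Neither deviation is profitable, so under the true prior
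\begin{align*}
\E[U_R(X,z-\delta)-U_R(X,z)]&\le c\,\tau_R(\delta),\\
\E[U_G(X,z+\delta)-U_G(X,z)]&\le c\,\tau_G(\delta).
\end{align*}

Fix a treaty $x$ and a value of $z$. Let $A$ and $B$ be the endpoints, possibly infinite, of the interval $\{t\in\R:0\le x-h(z+t)\le c\}$. If this interval is empty, or the negotiation ends in war, all the terms below are zero. Otherwise,
\begin{align*}
U_R(x,z-\delta)&=\int_{A+\delta}^{B+\delta}\big(x-h(z-\delta+t)\big)f(t)\,dt,\\
U_G(x,z+\delta)&=\int_{A-\delta}^{B-\delta}\big(c-x+h(z+\delta+t)\big)f(t)\,dt.
\end{align*}
Put $T=\int_A^Bh'(z+t)f(t)\,dt$. The right derivatives of these expressions at $\delta=0$ are $T-cf(A+)$ and $T-cf(B-)$. The difference quotients are uniformly bounded. Adding the two incentive inequalities, dividing by $\delta$ and using dominated convergence gives
\begin{equation}\label{eq:edge}
2mP\le2\,\E T\le c\,\E[f(A+)+f(B-)]+cJ.
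\end{equation}

Let $\pi=F(B)-F(A)$ be the conditional probability of peace. The points $A$ and $B$ cannot both lie in $[-b,b]$, because $h(z+B)-h(z+A)=c$ when both are finite. If $f(A+)>0$, then $\pi=1-F(A)$ and $f(A+)=I(\pi)$. If $f(B-)>0$, then $\pi=F(B)$ and $f(B-)=I(\pi)$. In every case $f(A+)+f(B-)\le I(\pi)$. Since $\E\pi=P$, the result follows from \eqref{eq:edge} and Jensen's inequality.
\end{proof}

For the additive model we need some properties of $V$ when $a<c$. We have $cI(1/2)=cf(0)\ge c/a>1$. By concavity, $cI(v)-2v$ is positive on $(0,1/2]$, and it is strictly decreasing on $[1/2,1]$. Thus $V>1/2$, $k>0$, and
\begin{equation}\label{eq:sign}
cI(v)-2v\ \text{ is positive on }(0,V)\text{ and negative on }(V,1].
\end{equation}
Also $cf(k)\ge2V$, with equality if $V<1$.

\begin{lemma}\label{lem:coin}
In model \eqref{eq:add} with an even, log-concave shock, suppose that $a<c$ and $k+b\le c/2$. Then the coin toss is truthful and keeps the peace with probability $V$.
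\end{lemma}

\begin{proof}
Measure payoffs in units of $c$, so that $c=1$. The treaty $q(\theta)+t$ gives the rebels the expected gain
\[
u(t)=\int_{t-1}^t(t-r)f(r)\,dr,\qquad u'(t)=F(t)-F(t-1)-f(t-1)\quad\text{a.e.}
\]
By symmetry it gives the government $u(1-t)$. Each of the two honest treaties is accepted with probability $F(k)=V$.

A lie moves both treaties by some $\eta\in\R$. Put
\[
W(\eta)=u(k+\eta)+u(1-k+\eta).
\]
The rebels then gain $W(\eta)/2$ and the government gains $W(-\eta)/2$. The honest gains sum to $V$, so $W(0)=V$. It suffices to show that $W(\eta)\le V$ for all $\eta$. The function $W$ is Lipschitz, so we may integrate its derivative.

\emph{Case 1: $\eta<0$.} For almost every $s>0$,
\[
W'(-s)=F(k-s)+F(1-k-s)-F(-k-s)-f(k+s).
\]
If $k+s>b$, the last two terms vanish and $W'(-s)\ge0$. If $k+s<b$, then $F(1-k-s)=1$ and $f(k)=2F(k)$. Hence
\[
W'(-s)=f(k)-f(k+s)-\int_0^s\big(f(k-r)-f(k+r)\big)\,dr.
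\]
Let $\kappa=f(k+s)/f(k)\in(0,1]$. For $0\le r\le s$ we have $f(k+r)\ge\kappa f(k)$. Log-concavity gives $f(k)^2\ge f(k-r)f(k+r)$, and so $f(k)\ge\kappa f(k-r)$. Together these imply
\[
f(k-r)-f(k+r)\le(1-\kappa)\big(f(k-r)+f(k)\big).
\]
The integral is therefore at most $(1-\kappa)(F(k)+sf(k))=(1-\kappa)f(k)(1/2+s)$. Since $s<1/2$, this is at most $f(k)-f(k+s)$. So $W$ is non-decreasing on $(-\infty,0]$.

\emph{Case 2: $0<\eta\le k+b$.} Since $k>0$ and $f$ is even and unimodal, $F(k+\eta)+F(k-\eta)\le2F(k)$. Thus
\[
W'(\eta)\le F(k+\eta)+1-F(\eta-k)-f(\eta-k)\le2V-f(k-\eta),
\]
and
\[
W(0)-W(\eta)\ge N(\eta):=\int_0^\eta\big(f(k-r)-2V\big)\,dr.
\]
The integrand is unimodal and is non-negative at $r=0$. It changes sign at most once, from non-negative to negative, so $N$ attains its minimum on $[0,k+b]$ at an endpoint. We have $N(0)=0$ and $N(k+b)=V-2V(k+b)\ge0$.

\emph{Case 3: $\eta>k+b$.} The higher treaty is now always rejected, so $W(\eta)=u(k+\eta)$. We show that $u\le V$ everywhere. This is clear if $V=1$, so suppose that $V<1$ and hence $I(V)=2V$.

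Put $g(y)=u(1-y)$. This function is non-increasing for $y\ge b$, and for $y\le b$ it equals $F(y)-\int_{-\infty}^yF$. In particular $g(y)\le V$ for $y\le k$. For $k\le y\le b$,
\begin{equation}\label{eq:g}
g(y)-V=\int_k^y(f-F)-\int_{-\infty}^kF.
\end{equation}
Substitute $v=F(t)$ in the first integral. Using $I\le2V$ on $[V,1]$ and $2V>1$,
\[
\int_k^y(f-F)\le\int_V^1\Big(1-\frac v{2V}\Big)dv=\frac{(1-V)(3V-1)}{4V}.
\]
The shock has mean zero, so the second integral is
\[
k+\E(\epsilon-k)_+=\int_{1/2}^V\frac{dv}{I(v)}+\int_V^1\frac{1-v}{I(v)}\,dv.
\]
For $1/2\le v\le V$, concavity and $I(1)\ge0$ give $I(v)\le2V(1-v)/(1-V)\le V/(1-V)$. The last display is therefore at least
\[
\frac{(V-1/2)(1-V)}{V}+\frac{(1-V)^2}{4V}=\frac{(1-V)(3V-1)}{4V}.
\]
So \eqref{eq:g} is non-positive, as required.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:half}}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:coin}, because $k+b\le a\le c/2$.

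For part 2, apply Lemma~\ref{lem:brink} with $h(y)=\alpha/2+y$ and $m=1$. If $P>V$, then $V<1$ and $cI(P)\le cI(V)=2V$. Hence $2P\le2V+cJ$. This argument uses only $a<c$.

For part 3, let the dividend be $c/2$ and let the government offer $q(\theta)+t$. Offers with $t<-b$ are always rejected, and offers with $t>b$ are worse for it than $t=b$. For $|t|\le b$ it never wishes to renege, because $a\le c/2$. Its expected gain is then $(c/2)F(t)-\int_{-b}^tF$, with derivative $(c/2)I(F(t))-F(t)$. By \eqref{eq:sign}, the unique optimum is $t=k$, which is accepted with probability $V$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:unif}}

\begin{proof}
Here $I=1/a$. If $a<c$, then $V=\min\{1,c/(2a)\}$ and $k+b=aV\le c/2$. Lemma~\ref{lem:coin} and the argument for part 2 of Theorem~\ref{thm:half} both apply.

If $a\ge c$, no treaty is accepted with probability above $c/a$. Consider the protocol that selects $x=q(\hat\theta)+c/2$. Under honest reports, $x-w_R$ has density $1/a$ throughout $[0,c]$, so peace has probability $c/a$. Under any lie its density is at most $1/a$. Each group's gain is a non-negative function of $x-w_R$ that vanishes outside $[0,c]$, so no lie is profitable.
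\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:logit}}

\begin{proof}
\emph{Part 1.} We have $h'\le\alpha/4$ and $\alpha d/4\le c/2$. So $x_-(z)<x_+(z)$, and both treaties guarantee peace. Since $\alpha-h(y)=h(-y)$, the protocol is symmetric between the groups, and it suffices to consider the rebels.

Fix the true $z$. Let $U(x)$ be the rebels' expected gain from treaty $x$, and let $\mu=\E h(z+\epsilon)$. For $x\le x_+(z)$ the government never fights, so $U$ is non-decreasing there. For $x\ge x_-(z)$,
\[
U(x)\le x-\mu-c\,\Pr\big(x-h(z+\epsilon)>c\big),
\]
and $U(x)=x-\mu$ on $[x_-(z),x_+(z)]$.

Suppose a lie changes the reported difference in arms to $z+\delta$. If $\delta<0$, both treaties fall and the rebels cannot gain. If $0<\delta\le d$, both rise by at most $\alpha\delta/4$, and the government rejects $x_+(z+\delta)$ with probability $\delta/d$. Therefore
\begin{align}
U(x_+(z+\delta))&\le U(x_+(z))+\delta(\alpha/4-c/d),\label{eq:top}\\
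U(x_-(z+\delta))&\le U(x_-(z))+\delta\alpha/4.\nonumber
\end{align}
The sum of the two changes is at most $\delta(\alpha/2-c/d)\le0$.

Finally, $U$ vanishes beyond $x_+(z+d)$. Together with \eqref{eq:top}, this shows that $x_+(z)$ maximises $U$. If $\delta>d$, the higher treaty gives zero and the lower gives at most $U(x_+(z))$. Again the lie is unprofitable.

\emph{Part 2.} Since $d<d^*$, Lemma~\ref{lem:brink} applies, with $m=h'(\sqrt c+d/2)$, $I=1/d$ and $J=2/\sqrt c$. As $c\to0$ we have $m\to1/4$, $c/d\to1/(4\lambda)$ and $cJ\to0$. Hence $P\le1/(2\lambda)+o(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:exposure}}

\subsubsection{Proof of Theorem~\ref{thm:exposure}}

\begin{proof}
\emph{Part 1.} The hypothesis is equivalent to
\begin{equation}\label{eq:rho}
(1-\rho)L\le\rho c/n.
\end{equation}
Publish the reports, and use the raffle or the uniform protocol with probability $1/2$ each. The treaty is then $w(\hat\theta)+Z$, where $Z\ge0$, $\sum_jZ_j=c$ and $\E Z_i=c/n$. If types are not exposed, each group believes the others' reports and accepts whenever its share is at least its war payoff under that belief. Honesty gives certain peace and a gain of $c/n$ to each group.

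Suppose group $i$ lies, and let $\eta=w(\hat\theta)-w(\theta)$. Without exposure its gain is at most $\E(Z_i+\eta_i)_+\le c/n+(\eta_i)_+$, even if it chooses optimally whether to fight. Let $Y$ be its expected gain under exposure. By Theorems~\ref{thm:raffle} and~\ref{thm:robust}, $Y\le c/n$. The benefit of the lie is at most
\begin{equation}\label{eq:benefit}
(1-\rho)(\eta_i)_+-\rho(c/n-Y).
\end{equation}
This is non-positive if $\eta_i\le0$. If $\eta_i>c$, every treaty drawn leaves some other group below its war payoff. Then $Y=0$, and \eqref{eq:benefit} is non-positive by \eqref{eq:rho}.

It remains to consider $\eta_i=tc$ with $0<t\le1$. Some $j\ne i$ has $\eta_j<0$. Under the raffle, peace after exposure requires $j$ to win, in which case $i$ gains $\eta_i$. So the raffle gives $i$ at most $tc/n$. Under the uniform protocol, the lie removes all treaties with $x_i-w_i<tc$. For $Z$ uniform on $c\Delta$, group $i$ therefore gains at most
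\[
\E\big[Z_i\one\{Z_i\ge tc\}\big]=\frac cn(1-t)^{n-1}\big(1+(n-1)t\big)\le\frac cn(1-t^2)^{n-1}\le\frac cn(1-t^2).
\]
Thus $Y\le c(1+t-t^2)/(2n)\le5c/(8n)$. Using $\eta_i\le c\le L/3$ and \eqref{eq:rho}, expression \eqref{eq:benefit} is at most $\rho c/(3n)-3\rho c/(8n)\le0$.

\emph{Part 2.} Let $\bar x_i(\theta)$ be group $i$'s expected share in the equilibrium. It can always fight, so $\bar x_i(\theta)\ge w_i(\theta)$ at every $\theta$. At $\theta$, it can also behave as type $\theta_i'$, fight if types are exposed, and accept otherwise. Without exposure the others behave as they do at $(\theta_i',\theta_{-i})$, and so they accept. Hence
\[
\bar x_i(\theta)\ge\rho\,w_i(\theta)+(1-\rho)\,w_i(\theta_i',\theta_{-i}).
\]
Taking the supremum over $\theta_i'$ gives $\bar x_i(\theta)-w_i(\theta)\ge(1-\rho)D_i(\theta)$. The left-hand sides sum to $c$.
\end{proof}

\end{document}
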